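# Optimal Cost Exponents for Posterior Expectations of a Stochastic Heat Equation with Non-Degenerate Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns the cost of computing posterior expectations for a nonlinear stochastic heat equation on an interval, started from zero and driven by multiplicative space-time white noise. Multilevel and multi-index methods for such problems aim at the canonical cost $\mathcal O(\varepsilon^{-2})$ for error $\varepsilon$. We show that the optimal cost is smaller, and determine its exponent. The drift is a linear term plus a function in $C_b^r$, for an integer $r\ge1$. The noise coefficient is in $C_b^{r+2}$ and bounded away from zero. The likelihood and the quantity of interest are Gevrey functions of a fixed number of point values. For every $\delta>0$ we give a deterministic algorithm of cost $\mathcal O(\varepsilon^{-1/r-\delta})$ and a randomized algorithm of cost $\mathcal O(\varepsilon^{-2/(2r+1)-\delta})$. Neither exponent can be lowered over this class. They are the exponents for integrating a $C^r$ function of one variable. No smallness of the nonlinearities is assumed. The result is asymptotic, and the algorithms are not intended for practical tolerances.

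**Key words**: Stochastic partial differential equations, Bayesian inverse problems, Multi-index methods, Computational complexity.

## 1 Introduction

Conditioning a stochastic partial differential equation (SPDE) on data produces a probability law whose expectations must be computed numerically. The usual strategy is to discretize space and time and then to sample. Multilevel Monte Carlo [7] and multi-index Monte Carlo (MIMC) [10] reduce the price of the discretization. In favourable cases they reach error $\varepsilon$ at the canonical cost $\mathcal O(\varepsilon^{-2})$, which is that of averaging exact samples. Jasra, Kamatani, Law and Zhou [11] carried MIMC over to posterior distributions by means of Markov chain Monte Carlo. Their test problem is a linear stochastic heat equation with space-time white noise and pointwise observations, for which they report a cost of about $\varepsilon^{-3}$.

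Later work has pursued the canonical cost. Multi-index ratio estimators were analysed in [12]. Mixed-difference bounds for semilinear SPDEs were proved in [9]. They give the canonical cost up to logarithms in some regimes, but do not cover noise of the form $\sigma(u)\dot W$. For additive white noise, a single path can be approximated at cost $\varepsilon^{-5/3-\delta}$ [1]. Paths are much more expensive for multiplicative white noise: when $\sigma(u)=u$, no scheme using $N$ linear functionals of the noise has strong error below order $N^{-1/6}$ [4].

We ask what the posterior expectation costs when every algorithm is allowed. We take the equation of [11] with zero initial value, add a drift $f\in C_b^r$, and let the noise coefficient be any $\sigma\in C_b^{r+2}$ that is bounded away from zero. For Gevrey functions of finitely many point values, the optimal cost exponent is $1/r$ for deterministic algorithms and $2/(2r+1)$ for randomized ones. Already for $r=1$ these are $1$ and $2/3$. To our knowledge, the optimal exponents were not known for any nonlinear equation driven by space-time white noise.

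The algorithm approximates no paths. It freezes the noise coefficient along a sparse family of profiles and expands each frozen equation about a Gaussian field. The terms of the expansion are integrals over systems of charged particles, the charges being Fourier frequencies of the coefficients. Large charges have to cancel locally. This shortens the list of charges that matter, and allows their positions to be integrated at a cost that does not depend on their size. The other particles are integrated by recursive dissection.

Several ingredients have precedents. The closest results are those of [16] and [15] for finite-dimensional parabolic problems, where series expansions and sparse quadrature give nearly optimal algorithms. Gaussian expansions for SPDEs with additive noise were used in [5], with the terms evaluated by Monte Carlo. Cutting along lines that meet few particles is the idea behind the enumeration algorithm of [18], and our expansion across a cut is that of the fast multipole method [6, 8]. Freezing of coefficients and expansion in short-range bonds are classical devices. The weak dependence on high frequencies of the drift is a form of regularization by noise; compare [2]. The lower bounds follow Bakhvalov [3], to whom the use of a random number of quadrature nodes also goes back; see [13].

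Section 2 gives the model. Section 3 states the main result and develops the algorithm. Section 4 proves the lower bounds. Three technical lemmas are proved in the appendix.

## 2 Modelling Context

Let $\mathsf D=[0,1]^2$, with points $z=(t,x)$. For $\kappa>0$ and $\theta\in\mathbb R$ consider
$$
\partial_tu=\kappa\,\partial_x^2u+\theta u+f(u)+\sigma(u)\dot W,\qquad u(t,0)=u(t,1)=0,\qquad u(0,\cdot)=0, \tag{1}
$$
where $\dot W$ is space-time white noise. Any finite time horizon can be rescaled to $1$. Put $p_s(x)=(4\pi\kappa s)^{-1/2}e^{-x^2/(4\kappa s)}$. The Green function is
$$
G(z,z')=e^{\theta s}\sum_{l\in\mathbb Z}\{p_s(x-x'+2l)-p_s(x+x'+2l)\},\qquad s=t-t'>0, \tag{2}
$$
and $G(z,z')=0$ for $t\le t'$. For Lipschitz coefficients, (1) has a unique continuous mild solution [17],
$$
u(z)=\int_{\mathsf D}G(z,y)f(u(y))\,dy+\int_{\mathsf D}G(z,y)\sigma(u(y))\,W(dy).
$$

Fix $\zeta_1,\dots,\zeta_m\in(0,1]\times(0,1)$ and let $U=(u(\zeta_1),\dots,u(\zeta_m))$. Given a likelihood $g$, in which the data are suppressed, and a quantity of interest $\varphi$, we want
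$$
\pi(\varphi)=\frac{\mathbb E[\varphi(U)g(U)]}{\mathbb E[g(U)]}.
$$
The likelihood need not involve every coordinate of $U$.

Cost is the number of real arithmetic operations, comparisons, and evaluations of elementary functions and of $f,\sigma,\varphi,g$. A randomized algorithm may also draw uniform random numbers. The algorithm knows $\kappa$, $\theta$, the points $\zeta_l$ and the constants in Assumption 3.1 below.

### 2.1 Notation

Write $\|\cdot\|$ for the norm of $L^2(\mathsf D)$, and set
$$
\rho(z,z')=\max\{|t-t'|^{1/2},|x-x'|\},\qquad d(z)=\min\{t^{1/2},x,1-x\}.
$$
We use the standard estimates (see [17])
$$
\|G(z,\cdot)-G(z',\cdot)\|\le C\rho(z,z')^{1/2},\qquad \|G(z,\cdot)\|\le Cd(z)^{1/2}. \tag{3}
$$
The *field* of real charges $q_j$ at points $z_j$ is $\nu=\sum_jq_jG(z_j,\cdot)$. Its value at time $t$ depends only on the charges at later times. If $\psi$ is smooth and vanishes where $d=0$, then
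$$
\sum_jq_j\psi(z_j)=\int_{\mathsf D}\nu\,(\partial_t-\kappa\partial_x^2-\theta)\psi. \tag{4}
$$

Throughout, $L$ is a large parameter, eventually of order $\log(1/\varepsilon)$. Constants $c,C$, and those implicit in $\mathcal O(\cdot)$ and $o(\cdot)$, may depend on all fixed parameters but not on $L$.

## 3 Approach

**Assumption 3.1.**

- **(A1)** $f\in C_b^r(\mathbb R)$ for an integer $r\ge1$.
- **(A2)** $\sigma\in C_b^{r+2}(\mathbb R)$ is positive, and $a_*:=\inf\sigma^2>0$.
- **(A3)** $g>0$, and there is $C_0<\infty$ such that $|\partial^\beta\varphi(v)|+|\partial^\beta g(v)|\le C_0^{|\beta|+1}(|\beta|!)^{C_0}(1+|v|)^{C_0}$ for all $\beta\in\mathbb N_0^m$ and $v\in\mathbb R^m$.

Polynomials and Gaussian likelihoods satisfy (A3).

**Theorem 3.1 (Main result).** *Consider (1) under (A1-3), and let $\delta>0$. There is $C<\infty$ such that for every $\varepsilon\in(0,1)$:*

*(a) a deterministic algorithm computes $\pi(\varphi)$ with error at most $\varepsilon$, at a cost of at most $C\varepsilon^{-1/r-\delta}$;*

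*(b) a randomized algorithm computes $\pi(\varphi)$ with root mean square error at most $\varepsilon$, at a cost of at most $C\varepsilon^{-2/(2r+1)-\delta}$.*

*The constant depends on $f$ and $\sigma$ only through their norms and $a_*$.*

Proposition 4.1 shows that both exponents are optimal.

**Remark 3.1 (Scope).** If $f,\sigma\in C_b^\infty$, the cost is $\mathcal O(\varepsilon^{-\delta})$ for every $\delta>0$. We do not know whether the two extra derivatives of $\sigma$ are needed. The proof uses the zero initial value, and the number $m$ of points is fixed. The cost contains factors that are $\varepsilon^{-o(1)}$ but very large at ordinary tolerances.

### 3.1 Freezing the Noise Coefficient

Fix a Gevrey function $\chi:\mathbb R\to[0,1]$, built in the usual way from $e^{-1/x}$, with support in $[-2/3,2/3]$ and $\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$. Thus $\chi=1$ on $[-1/3,1/3]$. For $\eta<1/4$ and $v\in\eta\mathbb Z$, let $f_v$ and $b_v$ be the $2\pi$-periodic functions given on $[v-\pi,v+\pi]$ by
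$$
f_v=\chi\Big(\frac{\cdot-v}{9\eta}\Big)f,\qquad b_v=\chi\Big(\frac{\cdot-v}{9\eta}\Big)\big(\sigma^2-\sigma(v)^2\big).
$$
We have $|b_v'|\le C$ uniformly in $\eta$, and in each period $b_v$ vanishes outside an interval of length $12\eta$. Its $H^1$ norm is therefore $\mathcal O(\eta^{1/2})$. We fix $\eta$ so small that its Fourier coefficients satisfy
$$
\sum_{q\in\mathbb Z}|\hat b_v(q)|\le a_*/16. \tag{5}
$$
The norms of $f_v$ in $H^r$ and of $b_v$ in $H^{r+2}$ are bounded uniformly in $v$.

Let $\mathsf G_j=(4^{-j}\mathbb Z\times2^{-j}\mathbb Z)\cap\mathsf D$ and $j_0=\lceil2\log_2L\rceil$. A *profile* is a function $v:\mathsf D\to\eta\mathbb Z\cap[-L^2,L^2]$ that is constant on the cells of $\mathsf G_{j_0}$. Given a profile, put $a(z)=\sigma(v(z))^2$. Let $u^v$ solve (1) with $f(u)$ and $\sigma(u)$ replaced by
$$
f_{v(z)}(u)\qquad\text{and}\qquad\{a(z)+b_{v(z)}(u)\}^{1/2}.
$$
The expression in braces is a convex combination of values of $\sigma^2$, so these coefficients are uniformly bounded and Lipschitz in $u$. They equal the original ones when $|u-v(z)|\le3\eta$.

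A *frozen characteristic function* is a number
$$
\Phi=\mathbb E\exp\Big\{\mathrm i\sum_l\xi_lu^v(y_l)\Big\},
$$
with at most $L$ points $y_l\in\mathsf D$ and with real $\xi_l$ satisfying $\sum_l|\xi_l|\le L^{A_0}$. The pairs $(y_l,\xi_l)$ are called *sources*.

**Proposition 3.1 (Freezing).** *Assume (A1-3) and let $\phi\in\{g,\varphi g\}$. For a suitable constant $A_0$, one can construct at cost $e^{o(L)}$ a linear combination of $e^{o(L)}$ frozen characteristic functions, with coefficients bounded by $e^{o(L)}$, that differs from $\mathbb E\phi(U)$ by $\mathcal O(e^{-L})$.*

*Proof.* Let $I_j$ be piecewise bilinear interpolation on $\mathsf G_j$, with $I_{-1}=0$. If the node $z$ first appears at level $j\le j_0$, define the surplus $\Delta_zu=u(z)-I_{j-1}u(z)$. It involves at most five point values. Put $\eta'=\eta/(j_0+1)$ and $K=\lceil L^{5/6}\rceil$. Call a continuous function *typical* if:

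- it is bounded by $L$;
- its oscillation on each cell of $\mathsf G_{j_0}$ is at most $\eta$;
- at most $K$ of its surpluses exceed $\eta'/3$ in modulus.

We first show that $u$, and each $u^v$, is atypical with probability at most $\exp(-L^{1.04})$. The coefficients are bounded, so for any charges with field $\nu$ the exponential martingale inequality gives
$$
\mathbb P\Big(\Big|\sum_jq_ju(z_j)\Big|>C\|\nu\|+\lambda\Big)\le2e^{-c\lambda^2/\|\nu\|^2}. \tag{6}
$$
By (3), (6) and chaining, the first two conditions fail with probability at most $L^{\mathcal O(1)}e^{-cL^2}$.

For the third, let $\psi=\int G(\cdot,y)H(y)dy$ with $H\in L^2(\mathsf D)$. Expansion in sines gives $\|\partial_t\psi\|+\|\partial_x^2\psi\|\le C\|H\|$. On a rectangle, the Sobolev space with one time derivative and two space derivatives in $L^2$ embeds in the continuous functions [14, Ch. II]. At levels $j\ge1$, $\Delta_z$ annihilates $1$ and $x$. The Bramble–Hilbert argument and scaling give
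$$
|\Delta_z\psi|^2\le C2^{-j}\int\big(|\partial_t\psi|^2+|\partial_x^2\psi|^2\big),
$$
the integral being over a cell of $\mathsf G_{j-1}$ that contains $z$. Sum over the nodes of level $j$ and use duality. It follows that a signed sum of $N$ distinct surpluses of level $j$ has a field with $\|\nu\|^2\le CN2^{-j}$.

Take $N=\lceil L^{4/5}\rceil$ and $2^j\ge L^{1/4}$. By (6) and a union bound over nodes and signs, the probability that $N$ surpluses of level $j$ exceed $\eta'/3$ is at most $L^{\mathcal O(N)}\exp(-c\eta'^2L^{1.05})$. The levels with $2^j<L^{1/4}$ contain only $\mathcal O(L^{3/4})$ nodes. This proves the claim.

Now let $\gamma=(\gamma_z)$ range over the integer vectors with at most $K$ nonzero entries, each bounded by $L^2$. There are $L^{\mathcal O(K)}=e^{o(L)}$ of them. Set
$$
w_\gamma(u)=\prod_z\chi(\Delta_zu/\eta'-\gamma_z).
$$
On typical functions $\sum_\gamma w_\gamma=1$. Define a profile $v_\gamma$ by taking the piecewise bilinear function with surpluses $\eta'\gamma_z$, evaluating it at one corner of each cell, and rounding to $\eta\mathbb Z$. If $u$ is typical and $w_\gamma(u)\ne0$, then $|u-v_\gamma|\le3\eta$ everywhere.

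Drive $u$ and $u^{v_\gamma}$ by the same noise. By local pathwise uniqueness, if either stays within $3\eta$ of $v_\gamma$ on all of $\mathsf D$, the two coincide. Hence the functional $\phi\,w_\gamma\mathbf 1_{\rm typical}$ has almost surely the same value at $u$ and at $u^{v_\gamma}$.

It remains to replace this functional by a trigonometric sum. In the factors with $\gamma_z=0$ write $\chi=1-(1-\chi)$, expand, and keep the terms of degree at most $K$ in the functions $1-\chi$. On typical functions nothing is lost. We obtain $L^{\mathcal O(K)}$ products, each of at most $2K$ factors $\chi$.

Next approximate $\chi$ on $[-2L^2,2L^2]$, and $\phi$ on $[-L,L]^m$, to within $e^{-L^2}$. To do so, multiply by a Gevrey cutoff, periodize and interpolate trigonometrically. The Fourier coefficients decay like $L^{\mathcal O(1)}\exp(-c|\xi|^c)$. So the number of terms, the frequencies and the coefficients are all $L^{\mathcal O(1)}$.

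The result is a sum of $e^{o(L)}$ exponentials, each involving at most $m+10K$ points. It is bounded by $e^{o(L)}$ everywhere, and is within $e^{-L^2+o(L)}$ of $\phi w_\gamma$ on typical functions. Take its expectation at $u^{v_\gamma}$ and sum over $\gamma$. All atypical events together contribute $\mathcal O(e^{-L})$. For $u$ itself this uses the Cauchy–Schwarz inequality and $\mathbb E\phi(U)^2\le C$. ∎

### 3.2 Expansion in Particles

Fix a frozen characteristic function $\Phi$. A *particle* is a triple $(z,q,k)\in\mathsf D\times\mathbb Z\times\{1,2\}$ of position, charge and type. Given $n$ particles, let $\nu$ be the field of the particles and sources together, and put
$$
F_n=\prod_{i=1}^n\nu(z_i)^{k_i}\,\exp\Big\{-\frac12\int_{\mathsf D}a\nu^2\Big\}.
$$
For weights $\mu_k(z,q)$, let $\int F_n\,d\mu^{\otimes n}$ denote the integral of $F_n\prod_i\mu_{k_i}(z_i,q_i)$ over positions, summed over charges and types. The weights of interest are
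$$
c_1(z,q)=\mathrm i\hat f_{v(z)}(q),\qquad c_2(z,q)=-\tfrac12\hat b_{v(z)}(q).
$$
Set $\langle q\rangle=\max\{1,|q|L^{-A_0-5}\}$.

**Proposition 3.2 (Expansion).** *Assume (A1-2). Then $\Phi=\sum_{n\ge0}\frac1{n!}\int F_n\,dc^{\otimes n}$. Moreover, let $\mu\ge0$ and let $C_1$ be a constant.*

*(a) If $\sum_q\mu_1(z,q)\le C_1$ and $\sum_q\mu_2(z,q)\le a_*/8$ for all $z$, then $\frac1{n!}\int|F_n|\,d\mu^{\otimes n}\le C3^{-n}$ for all $n$.*

*(b) Suppose that $\mu$ vanishes for $|q|>e^{4L}$ and that, for all $z$,*
$$
\sum_q\frac{\mu_1(z,q)}{\langle q\rangle}\le C_1,\qquad\sum_q\mu_2(z,q)\langle L^2q\rangle\le\frac{a_*}8.
$$
*Then $\frac1{n!}\int|F_n|\,d\mu^{\otimes n}\le C2^{-n}$ for $n\le L$.*

Part (b) gains one derivative of the drift at the expense of one derivative of the noise coefficient. This gain is what makes the final exponents sharp.

*Proof.* By symmetry we drop $1/n!$ and integrate over $1=t_0>t_1>\dots>t_n$.

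(a) Put $\Gamma(t)=\int_0^1(C_1|\nu|+a_*\nu^2/8)(t,x)\,dx$. Then $3\Gamma(t)\le\frac12\int_0^1a\nu^2dx+C$, so
$$
\exp\Big\{-\frac12\int_{t>t_n}a\nu^2\Big\}\le C\prod_{i=1}^n\exp\Big\{-3\int_{t_i}^{t_{i-1}}\Gamma\Big\}. \tag{7}
$$
On $[t_i,t_{i-1})$ the field is determined by the sources and the first $i-1$ particles. Integrate the particles in the order $n,n-1,\dots,1$. Each contributes at most
$$
\int_0^{t_{i-1}}\Gamma(t)\exp\Big\{-3\int_t^{t_{i-1}}\Gamma\Big\}dt\le\frac13.
$$
This proves (a), even with the left side of (7) in place of the full exponential.

We next prove the expansion. For a family $\mathbf q$ of charges with field $\nu$, let
$$
Y_s=\int_{t<s}\nu\,\big\{f_v(u^v)\,dz+(a+b_v(u^v))^{1/2}W(dz)\big\},\qquad
\mathcal M_s(\mathbf q)=\exp\Big\{\mathrm iY_s-\frac12\int_{t>s}a\nu^2\Big\}.
$$
For the sources alone, $\mathbb E\mathcal M_1=\Phi$. For $z=(t,x)$, multiplying $\mathcal M_t(\mathbf q)$ by $e^{\mathrm iqu^v(z)}$ amounts to adding the charge $q$ at $z$. Itô's formula therefore gives
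$$
\mathbb E\mathcal M_s(\mathbf q)=\mathcal M_0(\mathbf q)+\sum_{q,k}\int_{t<s}\nu(z)^k\,\mathbb E\mathcal M_t(\mathbf q\cup(z,q))\,c_k(z,q)\,dz.
$$
Iterate this identity. The weights $|c|$ satisfy the hypothesis of (a), by (5) and the $H^1$ bound on $f_v$. Since $|\mathcal M_{t_n}|$ is the left side of (7), the $n$th remainder is $\mathcal O(3^{-n})$.

(b) Every field has norm $e^{\mathcal O(L)}$, and $\sum_q\mu_k\le e^{\mathcal O(L)}$. Integrating in the same order shows that the configurations with $\|\nu\|>L^3$ contribute at most $\exp(\mathcal O(L^2)-cL^6)$. So suppose $\|\nu\|\le L^3$.

Let $\lambda\ge1$ and $\ell=(L\lambda)^{-2}$. Suppose that $\langle q_i\rangle>\lambda$ and $d(z_i)>\ell$. Apply (4) to a bump of height one and $\rho$-radius $\ell$ centred at $z_i$. The right side of (4) is at most $C\ell^{-1/2}\|\nu\|$, so
$$
|q_i|\le L^{A_0}+CL^4\lambda+\sum_{j\ne i:\ \rho(z_i,z_j)\le\ell}|q_j|.
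$$
The first two terms total at most $|q_i|/2$. Hence $i$ has a *partner*: a particle $j\ne i$ with $|t_i-t_j|\le\ell^2$ and $\langle L^2q_j\rangle>\lambda$.

Put $x_i^*=\min\{x_i,1-x_i\}$ and $t_i^*=\min\{t_i,t_{i-1}-t_i\}$. We claim that
$$
\sum_{k_i=1}\mathbf 1\{\langle q_i\rangle>\lambda\}\le\sum_{k_i=1}\big(\mathbf 1\{x_i^*\le\ell\}+2\cdot\mathbf 1\{t_i^*\le\ell^2\}\big)+\sum_{k_i=2}\mathbf 1\{\langle L^2q_i\rangle>\lambda\}. \tag{8}
$$
Split the particles into maximal runs whose consecutive time gaps are at most $\ell^2$, and check (8) on each run. If a run has at least two particles of type 1, then all but at most one of them satisfy $t_i^*\le\ell^2$, which suffices. Suppose instead that it has exactly one, and that this one is counted on the left. Then either $d(z_i)\le\ell$, or it has a partner, which is in the same run and of type 2. In both cases the right side is at least one.

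Integrating (8) against $d\lambda/\lambda$ over $[1,e^{4L}]$ and exponentiating gives
$$
\prod_{k_i=1}\langle q_i\rangle\le\prod_{k_i=1}\omega_i\prod_{k_i=2}\langle L^2q_i\rangle,
$$
where
$$
\omega_i=\Big(1+\min\Big\{e^{4L},\frac1{L\sqrt{x_i^*}}\Big\}\Big)\Big(1+\min\Big\{e^{8L},\frac1{L^2\sqrt{t_i^*}}\Big\}\Big).
$$
As a function of $z_i$ on $\{t_i<t_{i-1}\}$, $\omega_i-1$ has $L^2$ norm $\mathcal O(L^{-1/2})$.

Now repeat the proof of (a) with the weights $\mu_1/\langle q\rangle$ and $\mu_2\langle L^2q\rangle$, and with the extra factors $\omega_i$. By the Cauchy–Schwarz inequality, each integration increases by at most
$$
CL^{-1/2}\Big(\int_{t<t_{i-1}}\nu(z)^2\exp\Big\{-3\int_t^{t_{i-1}}\Gamma\Big\}dz\Big)^{1/2}\le CL^{-1/2}.
$$
So each contributes at most $1/2$. ∎

### 3.3 Choice of Index Set

Fix $\delta'\in(0,1/4)$ and a constant $A\ge(A_0+6)/\delta'$. Put
$$
p=r+\tfrac12-\delta',\qquad M=e^{L/p},\qquad Q=L^A.
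$$
A particle is *heavy* if $|q|>Q$, and *light* otherwise. We keep the configurations whose charges lie in the hyperbolic cross
$$
\mathcal H=\Big\{\prod_{i\ {\rm heavy}}|q_i|\le M\Big\}.
$$
Let $\tilde c$ be formed like $c$ from approximations of the Fourier coefficients with $|q|\le M$. Define
$$
S(\tilde c)=\sum_{n\le L}\frac1{n!}\int_{\mathcal H}F_n\,d\tilde c^{\otimes n},\qquad
\mathfrak e=\max_v\sum_{|q|\le M}\Big\{\frac{|\tilde c_1-c_1|}{\langle q\rangle}+\frac{16}{a_*}(1+|q|)|\tilde c_2-c_2|\Big\}.
$$
The maximum is over the $\mathcal O(L^2)$ values that a profile can take.

**Proposition 3.3 (Truncation).** *Assume (A1-2). If $\mathfrak e\le1$, then $|\Phi-S(\tilde c)|\le C(e^{-L}+\mathfrak e)$.*

*Proof.* By Proposition 3.2(a), the terms with $n>L$ contribute $\mathcal O(e^{-L})$. We have $\sum_{|q|>e^{4L}}|c_k|\le Ce^{-2L}$, so (a) also applies to $\mu=|c|(1+e^L\mathbf 1\{|q|>e^{4L}\})$. Removing the charges above $e^{4L}$ therefore costs $\mathcal O(e^{-L})$.

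On the remaining charges take $\mu=|c|$ for light ones and $\mu=|c||q|^p$ for heavy ones. The Sobolev bounds on $f_v,b_v$ and the Cauchy–Schwarz inequality give
$$
\sum_{|q|>Q}\big(|c_1||q|^{p-1}+|c_2||q|^{p+1}\big)\le CQ^{-\delta'}\le CL^{-A_0-6}.
$$
Also $\sum_q|c_2|\langle L^2q\rangle\le a_*/32+o(1)$, by (5). So (b) applies, and the complement of $\mathcal H$ contributes at most $CM^{-p}=Ce^{-L}$.

Finally, for $0<\mathfrak e\le1$ we have $|\prod\tilde c-\prod c|\le\mathfrak e\prod(|c|+|\tilde c-c|/\mathfrak e)$. Part (b) applies to the weights on the right, restricted to $|q|\le M$. ∎

### 3.4 Method and Analysis

We now evaluate the terms of $S(\tilde c)$. The following notion of smoothness is used.

Mark finitely many time and space coordinates, including $0$ and $1$. In a *motion* of points $z_1,\dots,z_k\in\mathsf D$, each coordinate is an affine function of $\vartheta\in[0,1]$. We require that the order of all time coordinates, moving and marked, is the same for every $\vartheta\in(0,1)$, and likewise for space.

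A function of $z_1,\dots,z_k$ is *$P$-regular* if there are at most $P$ points and marked coordinates, and if along every motion it extends holomorphically, with modulus at most $e^P$, to each disc
$$
|\vartheta-\vartheta_0|<\min\{\vartheta_0,1-\vartheta_0\}/P,\qquad\vartheta_0\in(0,1). \tag{9}
$$
*Regular* means $P$-regular with $P=L^{\mathcal O(1)}$. The coordinates of the sources and of $\mathsf G_{j_0}$ are always marked.

By Lemma A.2, a regular function of $k$ points can be integrated with $L^{\mathcal O(k)}$ nodes. We can afford this for the heavy particles, which are few, but not for the light ones.

**Proposition 3.4 (Particle integrals).** *Let $n\le L$ and suppose that $|\tilde c|\le C$. Fix the types and the charges, bounded by $M$, of $n_0\le n$ heavy particles. Consider the integral of $F_n\,d\tilde c^{\otimes n}$ over their positions and over $n-n_0$ light particles. It can be computed with error at most $e^{-L\log L}$ at cost $L^{C_*n_0}e^{o(L)}$, where $C_*$ does not depend on $A$.*

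*Proof.* **Step 1: a bounded kernel.** Let $\tau=e^{-L^3}$ and $G^\tau(z,z')=(1-e^{-(t-t')/\tau})G(z,z')$. Then
$$
0\le G^\tau\le C\tau^{-1/2},\qquad\|G(z,\cdot)-G^\tau(z,\cdot)\|\le C\tau^{1/4}. \tag{10}
$$
Replace $G$ by $G^\tau$ in $F_n$, one factor at a time. Every field has norm $e^{\mathcal O(L)}$. Integrating the particles from the earliest to the latest shows that the total change is at most $e^{\mathcal O(L^2)}\tau^{1/4}$, which is negligible. For the rest of this proof, $G$ means $G^\tau$.

**Step 2: the heavy positions.** Let $\nu_0$ be the field of the sources and the heavy particles. Put $J=\lceil L^{0.01}\rceil$, $h=e^{-J/20}$ and $Q'=L^4Q$. Errors will be measured against the majorant
$$
\Upsilon=e^{-\|\nu_0\|^2/Q'^2}\prod_{i=1}^n\{1+\nu_0(z_i)^2+\bar\nu(z_i)^2\},
$$
where
$$
\bar\nu(z)=Q\sum_{j\ {\rm light}}G(z_j,z)\big(1+h^{-1/4}e^{1-(t_j-t)/h^2}\big).
$$
We have $\|\bar\nu\|\le CnQ$. Integrate $\Upsilon$ over each time ordering as in Proposition 3.2(a). Each particle contributes at most $1+Q'^2+(CnQ)^2$, so $\int_{\mathsf D^n}\Upsilon\le e^{\mathcal O(L\log L)}$.

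By Lemma A.2(a,b), $\Upsilon$ is regular, and so is $F_n\prod\tilde c$ for each choice of light charges and types. The same holds for their integrals over the light positions. This uses only that $Q$, $h^{-1}$ and the charges are at most $e^{4L}$. We may therefore take $P\ge L^2$ to be a power of $L$ that does not depend on $A$.

Apply the rule of Lemma A.2(c) to the heavy positions. It has $P^{\mathcal O(n_0)}$ nodes, its error is negligible, and its weights $w$ are positive with
$$
\sum_{\rm nodes}w\int\Upsilon\,dz_{\rm light}\le e^{\mathcal O(L\log L)}. \tag{11}
$$
The light particles have a field of norm at most $CnQ$. At a node with $\|\nu_0\|>Q'$ we therefore have $|F_n|\le\exp(\mathcal O(L^4)-cL^8)$, and the node may be discarded. Since $\|\nu_0\|$ can be computed accurately, it remains to treat a fixed node with $\|\nu_0\|\le2Q'$.

**Step 3: dissection.** Each configuration of light particles will determine a binary tree of rectangles, with root $\mathsf D$ and depth $J$. We ignore the null set on which a particle lies on the boundary of a rectangle used below. The *size* of a rectangle is its $\rho$-diameter. Put $N_1=\lceil L^{1/4}\rceil$ and $N_2=N_1(n+1)$. A rectangle $R$ of size $\lambda$ is cut across the side that determines its size, as follows.

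1. Divide its middle third into $N_1$ equal strips. Let $S$ be the first strip with the fewest particles. It contains at most $n/N_1$ of them.
2. Divide $S$ into $3(n+1)$ equal thin strips. Let $E$ be the first empty one among the middle $n+1$.
3. The children $R^-$ and $R^+$ are the two components of $R\setminus E$.
4. Divide each $R^\pm\setminus S$ into $N_1^2\times N_1$ equal boxes, the first factor referring to time, and put $\lambda_B=\lambda/N_1$ for these boxes $B$. Divide each $R^\pm\cap S$ into $N_2^2\times N_2$ equal boxes, and put $\lambda_B=\lambda/N_2$ for these.

Each box has size at most $\lambda_B$. Its $\rho$-distance from the midline of $E$ is at least $\lambda_B/18$. At most $2N_1^3+n/N_1=\mathcal O(L^{3/4})$ boxes are occupied.

The *record* of $R$ lists the numbers of particles in its strips, thin strips and boxes. It has $L^{\mathcal O(1)}$ entries, of which $\mathcal O(L^{3/4})$ are nonzero. So there are $\exp(\mathcal O(L^{3/4}\log L))$ possible records.

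Two cuts multiply the size by at most $\sqrt{2/3}$, and one cut multiplies it by at least $1/3$. Hence the leaves have size at most $h$, and always $\lambda_B\ge\lambda_*:=3^{-J}/N_2$.

**Step 4: the approximate integrand.** Introduce a variable $s_i$ for each particle and write $\partial^{\mathbf k}=\prod_i\partial_{s_i}^{k_i}$. Then
$$
F_n=\partial^{\mathbf k}\mathcal E|_{s=0},\qquad\mathcal E=\exp\Big\{-\frac12\int a\nu^2+\sum_is_i\nu(z_i)\Big\}.
$$
Let $\mathcal K(z,z')=\int aG(z,\cdot)G(z',\cdot)$. We have $\mathcal E=\mathcal E_0\exp\{\sum_jV_j+\sum_{i<j}W_{ij}\}$, where the sums run over light particles, $\mathcal E_0$ does not involve them, and
$$
\begin{aligned}
V_j&=-\tfrac12q_j^2\mathcal K(z_j,z_j)-q_j\int a\nu_0G(z_j,\cdot)+s_j\nu_0(z_j)+q_j\sum_{i\ {\rm heavy}}s_iG(z_j,z_i),\\
W_{ij}&=-q_iq_j\mathcal K(z_i,z_j)+s_iq_jG(z_j,z_i)+s_jq_iG(z_i,z_j).
\end{aligned}
$$

For a leaf $R$ with centre $z_R$, put $\mathcal K_R=\mathcal K(z_R,z_R)$ and $W'_{ij}=W_{ij}+q_iq_j\mathcal K_R$. With $N_0=\lceil L^{0.995}\rceil$ and sums over the light particles in $R$, define
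$$
\mathcal E_R=\exp\Big\{\sum_jV_j-\mathcal K_R\sum_{i<j}q_iq_j\Big\}\sum_{l=0}^{N_0}\frac1{l!}\Big(\sum_{i<j}W'_{ij}\Big)^l. \tag{12}
$$

A *statistic* of a set of particles is a sum $\sum_i\{q_i\psi_1(z_i)+s_i\psi_2(z_i)\}$ over that set, with $\psi_1,\psi_2$ regular. For a rectangle that is not a leaf, Lemma A.3 supplies statistics $X^\pm$ of the particles in $R^\pm$ and a multi-index set $\mathcal I$. They depend only on $R$ and its record. Define
$$
\mathcal E_R=\mathcal E_{R^-}\mathcal E_{R^+}\sum_{\alpha\in\mathcal I}\frac{(X^-)^\alpha(X^+)^\alpha}{\alpha!}. \tag{13}
$$
We replace $F_n$ by $F_n^\flat=\partial^{\mathbf k}(\mathcal E_0\mathcal E_{\mathsf D})|_{s=0}$.

To bound the error, fix a configuration and set $\varrho_i=(1+|\nu_0(z_i)|+\bar\nu(z_i))^{-1}$. In $\mathcal E$, multiply the terms $W'_{ij}$ of each occupied leaf $R$ by a complex variable $w_R$. Within a leaf, $|\mathcal K(z_i,z_j)-\mathcal K_R|\le Ch^{1/2}$ by (3) and (10). Consider the polydisc $|w_R|\le h^{-1/4}$, $|s_i|\le\varrho_i$. There the part of the exponent not involving $s$ has real part at most $Cn^2Q^2h^{1/4}\le1$, and the other part has modulus at most $n$.

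Let $\mathcal E'$ be obtained by truncating at degree $N_0$ in each $w_R$ and setting $w_R=1$. Cauchy's estimates give
$$
|\mathcal E'-\mathcal E|\le e^{\mathcal O(L)}h^{N_0/4}\qquad\text{for }|s_i|\le\varrho_i.
$$
Each pair of light particles either shares a leaf or is separated by exactly one cut. So Lemma A.3 gives
$$
\mathcal E_0\mathcal E_{\mathsf D}=\mathcal E'\{1+\mathcal O(2^Je^{-L^{1.02}})\}\qquad\text{for }|s_i|\le\lambda_*\varrho_i.
$$
Apply Cauchy's estimates in $s$ to these two errors, each on its own polydisc. Since $\|\nu_0\|\le2Q'$ and $\lambda_*^{-2n}=\exp(\mathcal O(L^{1.01}))$,
$$
|F_n^\flat-F_n|\le e^{\mathcal O(L)}\big(h^{N_0/4}+\lambda_*^{-2n}e^{-L^{1.02}}\big)\Upsilon\le e^{-cL^{1.005}}\Upsilon.
$$
By (11), this remains negligible after summing over nodes and over light charges and types.

**Step 5: the recursion.** A *monomial* is a product
$$
\Psi=\prod_\ell X_\ell^{\alpha_\ell}\prod_B\mathbf 1\{B\text{ contains }n_B\text{ particles}\},
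$$
where the $X_\ell$ are statistics and the $B$ are rectangles. Its *divisors* are obtained by lowering some of the $\alpha_\ell$ and $n_B$. Their number is $|\Psi|=\prod(\alpha_\ell+1)\prod(n_B+1)$. If the particles are divided into two groups, then $\Psi$ splits into $|\Psi|$ terms. Each is a product of binomial coefficients and of two divisors, one evaluated on each group.

Let $I(R,l,\Psi)$ be the integral, against $\tilde c^{\otimes l}$, of $\partial^{\mathbf k}(\Psi\mathcal E_R)|_{s=0}$ over $l$ light particles in $R$. Here only the variables of these $l$ particles are differentiated and set to zero. The variables of the heavy particles remain formal, and we compute with polynomials in them modulo $s_i^3$. This multiplies the cost by $C^{n_0}$. What we need is $I(\mathsf D,n-n_0,1)$.

If $l=0$, the integral is $0$ or $1$. If $l>0$ and $R$ is not a leaf, sum over the records of $R$. The indicator of a record is a monomial, and the record determines the numbers $l_\pm$ of particles in $R^\pm$. Multiply $\Psi$ by this indicator, split the product between $R^-$ and $R^+$, and insert (13). By symmetry in the labels, $I(R,l,\Psi)$ becomes an explicit linear combination of terms
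$$
\binom l{l_-}\frac1{\alpha!}\,I\big(R^-,l_-,\Psi^-(X^-)^\alpha\big)\,I\big(R^+,l_+,\Psi^+(X^+)^\alpha\big).
$$
The indicator of a record has at most $\exp(L^{0.97})$ divisors. The same is true of $(X^\pm)^\alpha$, because $\mathcal I$ is downward closed and $|\mathcal I|\le\exp(L^{0.97})$. Hence $|\Psi|\le\exp(2jL^{0.97})$ at depth $j$. Each call makes $\exp(\mathcal O(JL^{0.97}))$ further calls. The total number of calls is $\exp(\mathcal O(J^2L^{0.97}))=e^{o(L)}$.

**Step 6: the leaves.** Expand the powers of $\sum W'_{ij}$ in (12). Each term involves at most $2N_0$ particles, which we call bound. By symmetry we may take them to be the first ones, with a binomial factor. This leaves $L^{\mathcal O(N_0)}$ terms.

Write $\sum_{i<j}q_iq_j=\frac12(\sum q_i)^2-\frac12\sum q_i^2$. The total charge is an integer of modulus at most $nQ$. By the discrete Fourier transform, $\exp\{-\frac12\mathcal K_R(\sum q_i)^2\}$ is a sum of $L^{\mathcal O(1)}$ products of one-particle factors.

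In each resulting term, the particles that are not bound are coupled only through $\Psi$. Split them off one at a time, storing the partial integrals for every divisor of $\Psi$. This takes $L^{\mathcal O(1)}|\Psi|^2$ operations and leaves only integrals over at most $2N_0$ particles.

Their integrands are regular by Lemma A.2(a,b). Indeed $\Psi$ has $L^{\mathcal O(1)}$ regular factors, and $|V_j|\le L^{\mathcal O(1)}$ at $s=0$ because $\|\nu_0\|\le2Q'$. For any fixed $C'$, Lemma A.2(c) evaluates each integral to within $\exp(-L^{C'})$ at cost $L^{\mathcal O(N_0)}=e^{o(L)}$. This includes the sum over charges and types. The integrals over $\mathsf D$ that occur inside the integrands and in $\mathcal E_0$ are evaluated by the same lemma.

Finally, a tree has at most $n(J+1)$ occupied rectangles. The unrolled recursion is therefore a polynomial of degree at most $n$ in these elementary integrals. The integrals, the coefficients of $\mathcal E_0$, and the sum of the moduli of the coefficients of this polynomial are all at most $\exp(L^{\mathcal O(1)})$. A large enough $C'$ gives the stated accuracy. ∎

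### 3.5 Cost Considerations

*Proof of Theorem 3.1.* Take $A\ge\max\{A_0+6,C_*\}/\delta'$. A configuration in $\mathcal H$ has $n_0\le\log M/(A\log L)$ heavy particles, so $L^{C_*n_0}\le M^{\delta'}$. The number of lists of heavy charges and types in $\mathcal H$ is at most
$$
M^{1+\delta'}\sum_{n_0\ge0}\Big(2\sum_{|q|>Q}|q|^{-1-\delta'}\Big)^{n_0}\le2M^{1+\delta'}.
$$
By symmetry and Proposition 3.4, $S(\tilde c)$ can be computed to within $e^{-L}$ at cost $M^{1+2\delta'}e^{o(L)}$. By Propositions 3.1 and 3.3, a cost of the same form gives $\mathbb E[\varphi(U)g(U)]$ and $\mathbb E[g(U)]$ with error at most
$$
e^{o(L)}(e^{-L}+\mathfrak e), \tag{14}
$$
provided $\mathfrak e\le1$.

By (6) and (A3), $\mathbb E[g(U)]\ge c$ and $|\pi(\varphi)|\le C$. Output the ratio of the real parts of the two estimates, clipped to $[-C,C]$, or $0$ if the denominator is not positive. Its error has a bound of the form (14), also when $\mathfrak e>1$.

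It remains to compute $\tilde c$. We use the trapezoidal rule with $N>2M$ nodes and the fast Fourier transform, at total cost $L^{\mathcal O(1)}N\log N$. The resulting $\tilde c$ is bounded. With nodes shifted by $\vartheta$, the error in $\hat f_v(q)$ is
$$
\sum_{l\ne0}\hat f_v(q+lN)e^{\mathrm ilN\vartheta}, \tag{15}
$$
and similarly for $b_v$. Put $N_*=2\lceil M\rceil+1$. For $b_v$ take $N=N_*$ and $\vartheta=0$. Its contribution to $\mathfrak e$ is at most
$$
C\sum_{|q|>M}|q||\hat b_v(q)|\le CM^{-r-1/2}\le Ce^{-L}.
$$

(a) For $f_v$ take $N=\lceil e^{L/r}\rceil$ and $\vartheta=0$. Since $p>r$, we have $N>2M$. By the Cauchy–Schwarz inequality, (15) is at most $CN^{-r}$ for $|q|\le M$. As $\sum_{|q|\le M}\langle q\rangle^{-1}\le L^{\mathcal O(1)}$, we obtain $\mathfrak e\le L^{\mathcal O(1)}e^{-L}$. The total cost is $(e^{L/r}+M^{1+2\delta'})e^{o(L)}$.

(b) For $f_v$ draw $N$ uniformly from $\{N_*,\dots,2N_*-1\}$ and, independently, $\vartheta$ uniformly from $[0,2\pi]$. For fixed $l\ne0$ the map $N\mapsto q+lN$ is injective. So for $|q|\le M$ the mean square of (15) is at most
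$$
\frac1{N_*}\sum_{l\ne0}\ \sum_{|q'|\ge|l|N_*/2}|\hat f_v(q')|^2\le CN_*^{-2r-1}\le Ce^{-2L}.
$$
Minkowski's inequality gives $(\mathbb E\mathfrak e^2)^{1/2}\le L^{\mathcal O(1)}e^{-L}$. The total cost is $M^{1+2\delta'}e^{o(L)}$.

In both cases take $L=(1+\delta')\log(1/\varepsilon)+C$, so that (14) gives the required error. As $\delta'\to0$, the cost exponents tend to $1/r$ and $1/(r+\frac12)$ respectively. ∎

**Remark 3.2 (Randomness).** The randomized algorithm draws only $N$ and $\vartheta$. They serve only to compute one-dimensional integrals of the drift.

## 4 Lower Bounds

**Proposition 4.1 (Optimality).** *Let $r\ge1$ be an integer. In (1) take $\sigma\equiv1$, and let $m=1$, $g\equiv1$ and $\varphi(v)=v$. Suppose that an algorithm always uses at most $n$ values of $f$. For large $n$, its worst-case error over $\|f\|_{C_b^r}\le1$ is at least $cn^{-r}$ if it is deterministic. Its worst-case root mean square error is at least $cn^{-r-1/2}$ if it is randomized.*

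*Proof.* Let $u^0$ be the Gaussian solution for $f=0$. By Girsanov's theorem and Pinsker's inequality, the laws of $u$ and $u^0$ differ in total variation by at most $C\|f\|_\infty$. Hence
$$
\pi(\varphi)=\int_{\mathsf D}G(\zeta_1,z)\,\mathbb Ef(u(z))\,dz=\int_{\mathbb R}f(v)w(v)\,dv+\mathcal O(\|f\|_\infty^2).
$$
Here $w(v)$ is the integral of $G(\zeta_1,z)$ against the density of $u^0(z)$ at $v$. It is bounded below on $[0,1]$ by a positive constant.

Let $\psi\ge0$ be a nonzero smooth function supported in $(0,1)$, and put $N=2n$. For $\omega\in\{\pm1\}^N$ and small $c$, the function
$$
f_\omega(v)=cN^{-r}\sum_{j=0}^{N-1}\omega_j\psi(Nv-j)
$$
lies in the unit ball of $C_b^r$. For this drift,
$$
\pi(\varphi)=\sum_j\omega_j\gamma_j+\mathcal O(N^{-2r}),\qquad\gamma_j\ge cN^{-r-1}.
$$
Each evaluation reveals at most one sign, so at least $n$ signs remain unseen. Setting them all to $+1$ or all to $-1$ proves the deterministic bound.

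For the randomized bound let $\omega$ be uniform. Given everything the algorithm has seen, the unseen signs are independent and uniform. The average root mean square error is therefore at least $cN^{-r-1/2}-CN^{-2r}$. The first term dominates because $r\ge1$. ∎

## Appendix A Technical Results

**Lemma A.1 (Energy under deformation).** *Let $\nu$ be the $G$-field of $N$ real charges at points $z_j$. Let $\nu'$ be the field of the same charges at points $z_j'$, where $\rho(z_i',z_j')\le2\rho(z_i,z_j)$ and $d(z_j')\le2d(z_j)$ for all $i,j$. Then $\|\nu'\|\le CN^4\|\nu\|$.*

*Proof.* Form the complete graph on the points and one extra vertex $\partial$, with edge lengths $\rho(z_i,z_j)$ and $d(z_j)$. Take a minimum spanning tree. Removing an edge $e$ of length $\ell_e$ separates from $\partial$ a set $S_e$ of points, with total charge $Q_e$. By minimality, every edge leaving $S_e$ has length at least $\ell_e$.

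Suppose $\ell_e>0$. Let $\psi_j$ be a bump of height one and $\rho$-radius $\ell_e/2$ centred at $z_j$, and put $\psi=1-\prod_{j\in S_e}(1-\psi_j)$. Then $\psi=1$ on $S_e$, while $\psi$ vanishes at the other points and where $d=0$. Its support has measure at most $CN\ell_e^3$, and $|\partial_t\psi|+|\partial_x^2\psi|\le CN^2\ell_e^{-2}$. By (4),
$$
|Q_e|\ell_e^{1/2}\le CN^{5/2}\|\nu\|.
$$
This is trivially true when $\ell_e=0$.

With the convention $G(\partial,\cdot)=0$, the field $\nu'$ is the sum over $e$ of $Q_e$ times the difference of the kernels at the two displaced ends of $e$. By (3), $\|\nu'\|\le C\sum_e|Q_e|\ell_e^{1/2}$. ∎

For a box $B$, let $T_\beta^B$, $\beta\in\mathbb N_0^2$, denote the tensor Chebyshev polynomials rescaled to $B$ and extended by zero.

**Lemma A.2 (Regular functions).**

*(a) The functions $G^\tau(z,z')$ and $e^{-(t-t')/h^2}G^\tau(z,z')$ are regular. So are $\mathbf 1_B$ and $T_\beta^B$, if $B$ has marked sides and $|\beta|\le L^{\mathcal O(1)}$. Sums and products of $L^{\mathcal O(1)}$ regular functions with a common $P$ are regular. Integration over some of the points preserves regularity.*

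*(b) If $\Theta$ is regular and bounded by $L^{\mathcal O(1)}$ at real arguments, then $e^\Theta$ is regular. Let $\nu$ be the $G^\tau$-field of at most $2L$ charges bounded by $e^{4L}$, at points that either move or have marked coordinates. Then $\exp\{-\gamma\int a\nu^2\}$ and $\exp\{-\gamma\|\nu\|^2\}$ are regular, uniformly in the charges and in $\gamma\in(0,1]$.*

*(c) For large $P$ there is an explicit rule on $\mathsf D^k$ that integrates every $P$-regular function with error at most $e^{-P}$. It depends only on $P$, $k$ and the marked coordinates. It has $P^{\mathcal O(k)}$ nodes, with an absolute implied constant, and positive weights of sum at most one.*

*Proof.* (a) An affine function that is nonnegative on $[0,1]$ changes on the disc (9) by at most the fraction $1/P$ of its value at $\vartheta_0$. This applies to $|t-t'|$ and to every $|x\pm x'+2l|$ in (2). For large $P$, each Gaussian exponent therefore keeps at least half of its real part, and $|1-e^{-s/\tau}|\le\min\{2,|s|/\tau\}$. So $|G^\tau|\le C\tau^{-1/2}$ on the disc. The factor $e^{-s/h^2}$ has modulus at most one there.

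Indicators are constant along a motion, and $|T_\beta^B|\le C^{|\beta|}$ on the disc. The statement on sums and products is immediate.

To integrate over a point $y$, cut $\mathsf D$ into rectangles along all other coordinates, moving and marked. Hold the relative position of $y$ in its rectangle fixed. This defines a joint motion. On the disc, the moduli of the Jacobians sum to at most $(1+1/P)^2$. Integrating over up to $P$ points thus increases the bound by at most $e^2$, with the same discs.

(b) Rescale the disc (9) to $|w|<1$. Suppose that $|\Theta|\le e^P$ there, and that $|\Theta|\le Y$ on the real diameter, with $Y\ge1$. In either half-disc, the harmonic measure of the arc at $w$ is at most $2|w|$. The two-constants theorem gives $|\Theta(w)|\le eY$ for $|w|\le1/(2P)$. This proves the first claim.

For the second, let $\Theta$ be $\gamma\int a\nu^2$ or $\gamma\|\nu\|^2$, which is regular by (a). On the real diameter, all distances are at most twice their values at the centre. By (10), the $G$-field and the $G^\tau$-field differ in norm by at most one. Since $a$ is bounded above and below, Lemma A.1 allows $Y=P(1+\Theta(0))$ once $P\ge L^9$. By the Schwarz lemma,
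$$
|\Theta(w)-\Theta(0)|\le4ePY|w|\le1+\Theta(0)\qquad\text{for }|w|\le(4eP^2)^{-1}.
$$
On this smaller disc $\operatorname{Re}\Theta\ge-1$, so $|e^{-\Theta}|\le e$.

(c) Consider a function of $\vartheta$ that is holomorphic and bounded by $e^{P+2}$ on the discs (9). Omit an interval of length $e^{-3P}$ at each end of $[0,1]$. Partition the rest into $\mathcal O(P^2)$ intervals, each no longer than half the radius of the disc at its midpoint. On each use the interpolatory rule at $\mathcal O(P)$ Chebyshev points, which has positive weights and converges geometrically. The error is $\mathcal O(e^{-2P})$.

By the proof of (a), the integral of a $P$-regular function over $z_2,\dots,z_k$ is of this kind in each coordinate of $z_1$, on each rectangle cut out by the marked coordinates. Use the tensor rule on each rectangle. For each node, mark its coordinates and repeat the construction for $z_2$, and so on. Each stage multiplies the number of nodes by $P^{\mathcal O(1)}$ and adds $\mathcal O(e^{-2P})$ to the error. ∎

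**Lemma A.3 (Expansion across a cut).** *Fix a rectangle $R$ that is not a leaf, and a record. One can construct $L^{\mathcal O(1)}$ pairs of statistics $X_\ell^\pm$ of the light particles in $R^\pm$, and a downward closed multi-index set $\mathcal I$, with the following properties. We have $|\mathcal I|\le\exp(L^{0.97})$, and $|\alpha|\le L^{\mathcal O(1)}$ on $\mathcal I$. For every configuration with this record, and for $|s_i|\le\lambda_*$,*
$$
\sum_{\alpha\in\mathcal I}\frac{(X^-)^\alpha(X^+)^\alpha}{\alpha!}=\{1+\mathcal O(e^{-L^{1.02}})\}\exp\Big\{\sum_{z_i\in R^-,\,z_j\in R^+}W_{ij}\Big\}.
$$

*Proof.* Let $z=(t,x)$, $y=(t',x')$ and $s=t-t'>0$. Every image distance in (2) is at least $|x-x'|$. On the complex polydisc of radii $s/4$ and $\sqrt s$ about $z$, the function $G^\tau(\cdot,y)$ is therefore bounded by $Cs^{-1/2}e^{-c|x-x'|^2/s}$. Cauchy's estimates give
$$
\begin{aligned}
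|\partial_t^j\partial_x^kG^\tau(z,y)|&\le C^{j+k+1}j!\,k!\,s^{-(1+2j+k)/2}e^{-c|x-x'|^2/s}\\
&\le C^{j+k+1}\{(j+k)!\}^2\rho(z,y)^{-1-2j-k}.
\end{aligned} \tag{16}
$$
The first bound also shows that $G^\tau$ is smooth across $s=0$ when $x\ne x'$.

Extend the midline of $E$ so that it divides $\mathsf D$ into $\mathsf D^-\supset R^-$ and $\mathsf D^+\supset R^+$. Let $B\subset R^-$ be an occupied box with centre $z_B$, and let $y\in\mathsf D^+$. For $z\in B$ we have $\rho(z,y)\ge c\max\{\lambda_B,\rho(z_B,y)\}$. After rescaling $B$ to $[-1,1]^2$, the derivatives of order $N$ in (16) are at most $C^{N+1}(N!)^2/\rho(z_B,y)$.

Interpolate $G^\tau(\cdot,y)$ on $B$ at Chebyshev points, with degree $\lceil L^3\rceil$ in each variable. Write the interpolant as $\sum_\beta T_\beta^B(z)G_{B,\beta}(y)$. Jackson's theorem, with $N$ a small multiple of $|\beta|^{1/2}$, and the aliasing formula give
$$
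|G_{B,\beta}(y)|\le\frac{Ce^{-c|\beta|^{1/2}}}{\rho(z_B,y)}. \tag{17}
$$
The interpolation error satisfies the same bound with $L^3$ in place of $|\beta|$. Each $G_{B,\beta}$ is a linear combination of the kernels at the interpolation nodes, whose coordinates we mark. For $\ell=(B,\beta)$ set
$$
X_\ell^-=\sum_{z_i\in R^-}q_iT_\beta^B(z_i),\qquad
X_\ell^+=\sum_{z_j\in R^+}\Big\{s_jG_{B,\beta}(z_j)-q_j\int_{\mathsf D^+}aG_{B,\beta}\,G^\tau(z_j,\cdot)\Big\}.
$$
For occupied boxes in $R^+$, exchange the two sides. These are statistics by Lemma A.2(a), once the midline and the sides of the boxes are marked.

Let $\nu^\pm$ be the fields of the light particles in $R^\pm$. The exponent in the lemma equals
$$
\Big\{\sum_{z_j\in R^+}s_j\nu^-(z_j)-\int_{\mathsf D^+}a\nu^-\nu^+\Big\}+\Big\{\sum_{z_i\in R^-}s_i\nu^+(z_i)-\int_{\mathsf D^-}a\nu^+\nu^-\Big\}.
$$
Substitute the interpolants in $\nu^-$ in the first brace, and in $\nu^+$ in the second. The result is $\sum_\ell\xi_\ell$, where $\xi_\ell=X_\ell^-X_\ell^+$. We have $\|1/\rho(z_B,\cdot)\|\le C$ and $|s_j|\le\lambda_B$. So (17) gives
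$$
|\xi_\ell|\le L^{\mathcal O(1)}e^{-c|\beta|^{1/2}},
$$
and the substitution changes the exponent by at most $L^{\mathcal O(1)}e^{-cL^{3/2}}$.

It remains to truncate $\exp\sum_\ell\xi_\ell$. Put $\omega_\ell=\frac c2|\beta|^{1/2}$. Call $\ell$ *low* if $|\beta|\le C\log^2L$, and *high* otherwise, with $C$ so large that $\sum_{\rm high}|\xi_\ell|e^{\omega_\ell}\le1$.

For each low $\ell$, truncate $e^{\xi_\ell}$ at a degree $L^{\mathcal O(1)}$ that gives relative error at most $e^{-L^2}$. There are $\mathcal O(L^{3/4}\log^4L)$ low indices, so this produces $\exp(\mathcal O(L^{3/4}\log^5L))$ multi-indices.

Among the high indices keep $\sum\alpha_\ell\omega_\ell\le L^{1.02}$. The omitted terms have total modulus at most
$$
e^{-L^{1.02}}\exp\Big\{\sum_{\rm high}|\xi_\ell|e^{\omega_\ell}\Big\}\le e^{1-L^{1.02}},
$$
while $|\exp\sum_{\rm high}\xi_\ell|\ge e^{-1}$. This gives the stated relative error.

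For any $\gamma\in(0,1]$, the number of high multi-indices kept is at most
$$
e^{\gamma L^{1.02}}\prod_{\rm high}(1-e^{-\gamma\omega_\ell})^{-1}\le\exp\{\gamma L^{1.02}+CL^{3/4}\gamma^{-4}\},
$$
since $\mathcal O(L^{3/4})$ boxes are occupied. With $\gamma=L^{-0.054}$ the exponent is $\mathcal O(L^{0.966})$. Take $\mathcal I$ to be the product of the low and high sets. ∎
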